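\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{On the error exponent of low-photon-number optical communications with a receiver employing coherent feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study coherent-state codes on the pure-loss optical channel, with ideal receivers built from passive linear optics, coherent local oscillators, photon counters and feedback. Chung, Guha and Zheng gave evidence that feedback inside such a receiver does not improve the capacity at low photon number. We ask whether it improves the error exponent, and we determine that exponent in the limit of few photons per mode, at every fixed rate of $r>0$ nats per photon. Per received photon it equals $\max\{1,2-2r\}$, compared with $1$ without feedback and $\max\{1,2-r\}$ for the best quantum measurement. In this limit feedback therefore helps exactly when $r<1/2$, and falls short of the quantum optimum exactly when $r<1$. The optimal exponent is attained with no mode mixing and at most one feedback action per codeword. At any fixed photon number per mode, feedback doubles the exponent as the rate tends to zero. We also determine the exponent when the number $N$ of modes, and the dimension $D$ of a quantum register fed by weak taps of the signal, may grow exponentially. With $M$ messages, few photons per mode and $r<1$, the quantum exponent is reached if and only if $N^2D\ge M^{1-o(1)}$.
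\end{abstract}

\maketitle

Consider $M$ equally likely messages sent over $N$ modes of a pure-loss optical channel. Message $i$ arrives as a coherent state $\ket{x_i}$ with amplitude vector $x_i\in\mathbb{C}^N$. Loss only rescales the amplitudes, so we place the energy constraint at the receiver and require $\|x_i\|^2\le n$ for every $i$, where $n\ge1$. We write $\E=n/N$ for the photon number per mode, $r=(\log M)/n$ for the rate in nats per photon, and $P_e$ for the average probability of error. All components are ideal, and there is no background light. A direct-detection receiver sees nothing at all with probability at least $e^{-n}$, so its error exponent is at most $1$ per photon, however good the code.

Kennedy~\cite{Kennedy} did better for two signals by adding a local oscillator that cancels, or \emph{nulls}, one of them before the photon counter. Dolinar~\cite{Dolinar73} let the oscillator depend on the earlier clicks, and attained the quantum minimum of $P_e$ for two signals. Chung, Guha and Zheng~\cite{CGZ} considered this front end for long codes. They also introduced a general \emph{coherent-processing} receiver, which may store the codeword, mix it adaptively with vacuum modes, and detect the outputs one at a time. Their results, and those of Rosati {\em et al.}~\cite{Rosati}, indicate that such processing leaves the two leading terms of the low-photon-number capacity unchanged. The authors of~\cite{CGZ} took this to suggest that a good code with direct detection captures every benefit of coherent processing once the codewords are long.

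A second measure of a long code is its error exponent at a given rate. The best such exponent is known at the two extremes. Wyner~\cite{Wyner} found it for continuous-time direct detection under peak and average power limits. For unrestricted quantum measurements, see~\cite{Liu,BH,HSH}. In particular, Helstrom's formula for $M$-ary pulse-position modulation (PPM)~\cite{Helstrom} gives the exponent $\max\{1,2-r\}$ per photon.

For feedback receivers the closest results are the following. Nair, Guha and Tan~\cite{NGT} showed that nulling the hypotheses one after another attains the quantum exponent for any \emph{fixed} set of coherent states. Each click removes only one hypothesis, so their bound gives nothing when $M$ grows exponentially. Dolinar's conditional-nulling receiver for PPM~\cite{Dolinar82,GHT} has $P_e=[(1-e^{-n})^M+Me^{-n}-1]/M$. This matches the quantum exponent, but it uses $N=M$ modes, so its rate per mode vanishes exponentially fast. On the converse side, feedback receivers are known to be strictly suboptimal for certain sets of three states~\cite{NKU,WangLiu}. We know of no earlier determination of their error exponent at a positive rate per mode.

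In this paper we ask whether feedback inside the receiver improves the error exponent of long codes, and whether it attains the quantum one. For $\E\to0$ at fixed $r>0$, we show that the best exponents per photon are
\be\label{eq:three}
\begin{array}{ll}
1&\text{without feedback,}\\
\max\{1,\,2-2r\}&\text{with feedback,}\\
\max\{1,\,2-r\}&\text{for any quantum measurement.}
\end{array}
\ee
The last line is the known benchmark, which we rederive for completeness. In Section~\ref{sec:switch} we construct a receiver that attains the second line. In Section~\ref{sec:general} we prove finite-length lower bounds on $P_e$, one of which holds for every coherent-processing receiver, even if it is given a quantum register. In Section~\ref{sec:coded} we derive~\eqref{eq:three} and find how much bandwidth or quantum memory closes the gap between its last two lines. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

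\section{Hypothesis Testing with a Single Switch}\label{sec:switch}

We use coded PPM. A codeword consists of $B$ frames of $Q$ modes, called slots. One slot in each frame holds a pulse of amplitude $\sqrt\mu$, and the others are empty. Thus $N=BQ$ and $n=B\mu$. The code has \emph{overlap} $\gamma\in(0,1)$ if any two codewords use the same slot in at most $\gamma B$ frames.

It will be useful later to recognize the absence of a signal. A \emph{test} is a measurement that outputs either a message or the word ``empty'', and never outputs ``empty'' when a codeword is sent. We write $\varepsilon$ for its largest error probability over the codewords, and $f$ for the probability that it outputs a message when the input is vacuum. The first lemma collects standard facts: Gilbert's construction~\cite{Gilbert}, erasure decoding, and the Gram--Schmidt measurement~\cite{NS}.

\begin{lemma}\label{lem:code}
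(a) If $\gamma Q\ge e$, there is a PPM code with overlap $\gamma$ of any size $M\le(\gamma Q/e)^{\gamma B}$.

(b) For any PPM code with overlap $\gamma$, direct detection identifies each codeword except with probability
\be\label{eq:dd}
\varepsilon_{\sf DD}\le(e/\gamma)^{\gamma B}e^{-(1-\gamma)n}.
\ee

(c) If also $Me^{-(1-\gamma)n}\le1/2$, there is a joint quantum test with $\varepsilon\le2Me^{-2(1-\gamma)n}$ and $f\le2Me^{-n}$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:code}.
\end{proof}

Our \emph{switching receiver} keeps a list of candidates, which initially contains all the codewords in a fixed order. It uses an on-off detector and treats each frame by one of two rules.

\emph{Rule 1, used while three or more candidates remain.} Subtract the amplitude $\sqrt\mu$ from every slot of the frame. Strike from the list each codeword that has a pulse in a slot that clicks.

\emph{Rule 2, used when one or two candidates remain.} Subtract the frame of the first candidate, as Kennedy's receiver would. Strike that candidate if any slot clicks.

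At the end the receiver outputs the first candidate, or ``empty'' if none is left. Neither rule can strike the transmitted codeword, so this is a test. If a codeword is known to be present, the first click under Rule~2 settles the decision. The only feedback needed is then the single switch from Rule~1 to Rule~2.

\begin{lemma}\label{lem:switch}
For any PPM code with overlap $\gamma$, the switching receiver has
\be\label{eq:switch}
\varepsilon\le BM^2e^{2\mu-(2-5\gamma)n},\qquad f\le BMe^{\mu-n}.
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:switch}.
\end{proof}

Rule~1 makes the pulse dark and the $Q-1$ empty slots bright. For large $Q$ it yields only about one nat per signal photon, whereas direct detection yields about $\log Q$ nats per detected pulse. It is thus far from the information-maximizing control proposed for long codes in~\cite{CGZ}. Its merit is that the list shrinks at an almost deterministic pace, because the many clicks come from the local oscillator. After about $\log M$ photons the list is short. Kennedy's receiver then gains an exponent of $2$ from each of the remaining $n-\log M$ photons, which accounts for $M^2e^{-2n}$. Shortening a list before resolving it is a familiar idea in coding with feedback to the transmitter~\cite{Berlekamp}. Here nothing is sent back.

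\section{Generalization to Arbitrary Coherent Processing}\label{sec:general}

We now allow any code and consider three classes of receivers.

A \emph{fixed receiver} applies a passive unitary to the codeword and to any number of vacuum modes, displaces the outputs, and counts their photons. All its settings are chosen in advance.

A \emph{coherent-processing receiver}~\cite{CGZ} works in stages. At each stage it applies a passive unitary to the undetected signal and vacuum modes, displaces one of them, and counts its photons. The settings may depend on all earlier counts.

A \emph{receiver with a $D$-level register} works in steps. At step $t$ it uses passive optics to tap from the stored signal a single-mode beam $\ket{v_t^\dagger x}$. The vectors $v_t\in\mathbb{C}^N$ satisfy, for every record of outcomes,
\be\label{eq:taps}
\|v_t\|^2\le1/n,\qquad \sum\nolimits_t v_tv_t^\dagger\le I .
\ee
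The first condition limits each beam to one photon on average, and the second expresses passivity. The receiver then applies an arbitrary quantum instrument to the beam and a $D$-level register. This consumes the beam, updates the register, and produces one of countably many outcomes. Taps and instruments may depend on all earlier outcomes, and the decision is a function of the final record.

Every coherent-processing receiver belongs to the third class with $D=1$. Indeed, each of its detected modes has amplitude $w^\dagger x+l$, where the vectors $w$ satisfy $\sum ww^\dagger\le I$. Dividing that mode into $\lceil n\rceil$ equal beams and adding their counts gives the same Poisson law. The third class also allows squeezing, or any other operation, on the individual weak beams. We take the number of steps to be bounded, but none of our estimates depends on it. They therefore also hold for limits of these receivers, such as continuous feedback and homodyne detection.

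We begin with two benchmarks.

\begin{lemma}[Any measurement]\label{lem:quantum}
If $M\ge4n+2$, every code and every quantum measurement satisfy
\be\label{eq:quantum}
P_e\ge\tfrac1{18}\min\{e^{-n},\,Me^{-2n}\}.
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:quantum}.
\end{proof}

\begin{lemma}[No feedback]\label{lem:fixed}
Let $k\ge1$ be an integer and $L=n/k+4$. If $M\ge16eL\,e^{n/k}$, every code and every fixed receiver satisfy
\be
P_e\ge\tfrac14(8eL)^{-k}e^{-n}.
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:fixed}.
\end{proof}

At a positive rate $r$, any fixed $k>1/r$ is allowed for large $n$. Mixers and local oscillators alone thus cannot raise the exponent above $1$. The bound for receivers with feedback is as follows.

\begin{theorem}\label{thm:converse}
There is an absolute constant $c>0$ such that, for $M\ge4n+2$, every code and every receiver with a $D$-level register satisfy
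\be\label{eq:converse}
P_e\ge c\min\left\{e^{-n},\ \Big(M+\frac{M^2}{n^5N^2D}\Big)e^{-2n}\right\}.
\ee
\end{theorem}
\begin{proof}
Appendix~\ref{app:converse}.
\end{proof}

To see the idea, take $D=1$ and interrupt the receiver after it has used slightly fewer than $\log M$ photons. The overlaps between codewords then force its posterior distribution to be spread out, on average. The receiver may typically hold a moderately long list, and the remaining light then leaves an error probability of about $e^{-2(n-\log M)}$. At the other extreme, it may have learned nothing with probability about $1/M$, which contributes $e^{-(n-\log M)}/M=e^{-n}$. The proof covers all intermediate cases.

Cutting a codeword in two goes back to the straight-line bound of Shannon, Gallager and Berlekamp~\cite{SGB}, and interrupting an adaptive measurement to Bennett {\em et al.}~\cite{Bennett}. The difficulty here is that the energy used so far depends on both the message and the record, so no single moment serves all codewords. We stop each codeword separately and compare it with the vacuum input. This costs the factor $N^2$ in~\eqref{eq:converse}, which Theorem~\ref{thm:tradeoff} will show to be necessary.

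The two sides can match up to polynomial factors. Let $n$ be an integer, $N=8n^3$ and $4n+2\le M\le e^{n/2}$. Apply Lemmas~\ref{lem:code} and~\ref{lem:switch} with $B=n^2$, $Q=8n$ and $\gamma=\mu=1/n$. Together with Theorem~\ref{thm:converse}, they show that the least error probability over codes and coherent-processing receivers satisfies
\be
\frac{c}{64n^{11}}\,M^2e^{-2n}\le P_e^*\le e^7n^2\,M^2e^{-2n}.
\ee

\section{Coded Transmissions and Reliability Results}\label{sec:coded}

Fix $\E>0$ photons per mode and a rate of $R>0$ nats per mode, so that $n=N\E$ and $M=\lceil e^{NR}\rceil$. For a class of receivers, let $P_e^*$ be the infimum of $P_e$ over codes and over receivers in the class. Its reliability function is
\be
\xi(\E,R)=\liminf_{N\to\infty}\frac1N\log\frac1{P_e^*}.
\ee
We write $\xi_{\sf fixed}$, $\xi_{\sf coherent}$ and $\xi_{\sf quantum}$ for fixed receivers, coherent-processing receivers and arbitrary measurements. The upper bounds below also hold with $\limsup$. Our main result is the following.

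\begin{theorem}\label{thm:main}
(a) For all $\E,R>0$,
\be\label{eq:upper}
\xi_{\sf fixed}\le\E,\qquad \xi_{\sf coherent}\le\max\{\E,\,2\E-2R\}.
\ee
If $R\le1/100$, the switching receiver gives
\be\label{eq:lower}
\xi_{\sf coherent}\ge2\E-2R-15\,\E\sqrt R .
\ee

(b) Fix $r>0$ and let $\E\to0$ with $R=r\E$. Then
\be
\begin{split}
\xi_{\sf fixed}/\E&\to1,\\
\xi_{\sf coherent}/\E&\to\max\{1,\,2-2r\},\\
\xi_{\sf quantum}/\E&\to\max\{1,\,2-r\}.
\end{split}
\ee

(c) Fix $\E>0$ and let $R\to0$. Then $\xi_{\sf fixed}\to\E$, while $\xi_{\sf coherent}$ and $\xi_{\sf quantum}$ both tend to $2\E$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

Part~(b) describes three regimes. Below half a nat per photon, feedback improves on every fixed receiver. Between half a nat and one nat, no coherent-processing receiver improves on direct detection to leading order, although a joint quantum measurement does. From one nat onward, direct detection is optimal to leading order among all measurements. For example, at $r=1/4$ the three exponents are $1$, $3/2$ and $7/4$. As $\E\to0$, feedback then saves one third of the photons needed for a given error exponent at that rate per photon.

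The switching receiver lies in the restricted class for which the capacity bound of~\cite{CGZ} was stated: its control is constant within each symbol, it detects only the presence of photons, and it mixes no modes. Theorem~\ref{thm:main} shows that the more general architecture adds nothing to the limiting exponent. The theorem is unchanged if the energy is constrained only on average over the messages. At least a fraction $1/(n+1)$ of the codewords then have energy at most $n+1$, and passing to this subcode costs only polynomial factors in the lower bounds on $P_e$.

We next ask what it takes to close the gap to the quantum exponent. Two sufficient resources are known. Conditional nulling~\cite{Dolinar82} uses $M$ modes, and a register with $M$ levels can accumulate the whole signal and implement the optimal measurement~\cite{BCZ,Silva}. The following theorem gives the full trade-off.

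\begin{theorem}\label{thm:tradeoff}
Fix $r>0$ and $\beta,\sigma\ge0$. Let $n\to\infty$ with $N/n\to\infty$ and
\[
M=e^{rn+o(n)},\quad N=e^{\beta n+o(n)},\quad D=e^{\sigma n+o(n)} .
\]
The infimum $P_e^*$ over codes and receivers with a $D$-level register satisfies
\be\label{eq:tradeoff}
\frac1n\log\frac1{P_e^*}\to\max\big\{1,\ \min\{2-r,\ 2-2r+2\beta+\sigma\}\big\}.
\ee
For $\sigma=0$ this exponent is attained with displacements, on-off detection and feedback alone.
\end{theorem}
\begin{proof}
Appendix~\ref{app:tradeoff}.
\end{proof}

For $r<1$, the quantum exponent is therefore reached if and only if $2\beta+\sigma\ge r$. Without quantum memory, about $\sqrt M$ modes are necessary and sufficient, which is the square root of the bandwidth of conditional nulling. With subexponential bandwidth, a register of $o(n)$ qubits does not change the exponent, and about $\log_2M$ qubits are needed to reach the quantum value. Between the two plateaus of~\eqref{eq:tradeoff}, doubling the bandwidth is worth two qubits of memory.

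\section{Conclusion}\label{sec:conclusion}

We determined the reliability function of coherent-processing receivers on the pure-loss channel, in the limit of few photons per mode at any fixed rate per photon. Below half a nat per photon, one feedback action gives an error exponent that no code can attain with a fixed receiver. Below one nat per photon, no amount of feedback attains the quantum exponent unless the bandwidth or the dimension of the quantum register grows exponentially. These results concern rates well below capacity, and they do not bear on the capacity conjecture of~\cite{CGZ}.

At fixed positive $\E$ and $R$ we have only bounds. Our receiver also assumes exact nulling and a search over the codebook. The exponent in the presence of background light, and efficient decoding of the clicks produced by Rule~1, remain to be studied.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

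(a) Let $A=\lceil\gamma B\rceil$. At most $\binom BAQ^{B-A}$ words agree with a given word in $A$ or more frames. Choosing words greedily gives a code with overlap $\gamma$ and size at least
\[
Q^A\Big/\binom BA\ge\Big(\frac{AQ}{eB}\Big)^A\ge(\gamma Q/e)^{\gamma B}.
\]
Every subcode also has overlap $\gamma$.

(b) The codeword is identified if more than $\gamma B$ of its pulses click. Otherwise some set of $B-\lfloor\gamma B\rfloor$ pulses is missed. There are at most $(e/\gamma)^{\gamma B}$ such sets, and each is missed with probability at most $e^{-(1-\gamma)n}$.

(c) Distinct codewords satisfy $|\ip{x_i}{x_j}|\le e^{-(1-\gamma)n}$, so all eigenvalues of their Gram matrix are at least $1/2$. The projector $\Pi_i$ onto the span of the first $i$ codewords therefore obeys
\[
\|\Pi_i\psi\|^2\le2\sum_{j\le i}|\ip{x_j}{\psi}|^2\quad\text{for all }\psi .
\]
Output $i$ on the projector $\Pi_i-\Pi_{i-1}$, where $\Pi_0=0$, and ``empty'' on $I-\Pi_M$. The error probability for codeword $i$ is $\|\Pi_{i-1}\ket{x_i}\|^2$, and $f=\|\Pi_M\ket0\|^2$. Both bounds follow, since $|\ip{x_j}{0}|^2=e^{-n}$.

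\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

We first bound the probability that wrong codewords survive Rule~1. Suppose that this rule is applied to the first $t$ frames. Every slot without a transmitted pulse clicks independently with probability $1-e^{-\mu}$. Consider $k$ distinct codewords other than the transmitted one. Together with the transmitted codeword they form $\binom{k+1}2$ pairs, each of which shares at most $\gamma B$ slots. The $k$ codewords thus occupy at least $kt-\binom{k+1}2\gamma B$ bright slots, and
\be\label{eq:survive}
\Pr(\text{all $k$ survive})\le e^{-k\mu t+\binom{k+1}2\gamma n}.
\ee
The same bound holds when the input is vacuum.

Let $M\ge3$, and let $\tau\in\{1,\dots,B\}$ be the number of frames that the switching receiver treats by Rule~1. If $\tau=t$, two wrong codewords survived the first $t-1$ frames. By~\eqref{eq:survive},
\be\label{eq:tau}
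\Pr(\tau=t)\le M^2e^{-2\mu(t-1)+3\gamma n}.
\ee
Condition on the first $t<B$ frames with $\tau=t$. At most one wrong codeword remains. An error requires it to be first on the list and never to be struck. It differs from the transmitted codeword in at least $B-t-\gamma B$ of the remaining frames, and each such frame sends $2\mu$ photons on average to the detector. The conditional error probability is therefore at most
\be\label{eq:second}
e^{-2\mu(B-t)+2\gamma n},
\ee
which is trivially a valid bound for $t=B$ as well. Multiplying~\eqref{eq:tau} by~\eqref{eq:second} and summing over $t$ gives the bound on $\varepsilon$. For $M\le2$ it follows from~\eqref{eq:second} with $t=0$.

Now let the input be vacuum, and fix a codeword $j$. In each frame in which $j$ is still listed, watch one slot: that of $j$ under Rule~1, and that of the first candidate under Rule~2. Given the past, the watched slot clicks with probability $1-e^{-\mu}$. A click strikes either $j$ or the single candidate ahead of it. Hence $j$ survives only if at most one of the $B$ watched slots clicks, which has probability at most $Be^{-(B-1)\mu}$. Summing over $j$ bounds $f$.

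\section{Proof of Lemma~\ref{lem:quantum}}\label{app:quantum}

We prove a more general estimate that includes a register, since Theorem~\ref{thm:converse} needs it. Put $\lambda=(4n+2)\sqrt D$.

\begin{lemma}\label{lem:block}
Let $\chi_0,\dots,\chi_m$ be unit vectors in $\mathbb{C}^D$, and let $\ket{z_1},\dots,\ket{z_m}$ be coherent states with $\|z_i\|^2\le s\le n$. Suppose that $h=\sum_{i=1}^m|\ip{\chi_0}{\chi_i}|$ satisfies $h^2\ge\lambda m$. For any measurement on the states $\psi_i=\chi_i\otimes\ket{z_i}$, $1\le i\le m$, the sum $S$ of the $m$ conditional error probabilities satisfies
\be
S\ge h^2\min\left\{\frac{e^{-2s}}{18\sqrt D},\ \frac{e^{-s}}{5m}\right\}.
\ee
\end{lemma}
\begin{proof}
By Naimark's theorem, we may take the decisions to be orthogonal projectors $\Pi_i$. Write $a_i=\Pi_i\psi_i$ and $b_i=\psi_i-a_i$, so that $S=\sum_i\|b_i\|^2$. For $i\ne j$,
\[
\ip{\psi_i}{\psi_j}=\ip{a_i}{b_j}+\ip{b_i}{a_j}+\ip{b_i}{b_j}.
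\]
The $a_i$ are orthogonal and have norm at most $1$. By Bessel's inequality, the three matrices on the right have Frobenius norms at most $\sqrt S$, $\sqrt S$ and $S$. With $F^2=\sum_{i\ne j}|\ip{\psi_i}{\psi_j}|^2$ we obtain $F\le2\sqrt S+S$, and hence
\be\label{eq:SF}
S\ge\min\{F^2/9,\,F/3\}.
\ee

Next let $\rho=\sum_{i=1}^m\ket{\chi_i}\langle\chi_i|$ and $W=\tr\rho^2=\sum_{i,j}|\ip{\chi_i}{\chi_j}|^2$. Then $W\ge m^2/D$, and also $W\ge\langle\chi_0|\rho\ket{\chi_0}^2\ge(h^2/m)^2$. The geometric mean of these two bounds gives
\[
W\ge h^2/\sqrt D\ge(4n+2)m .
\]
For the coherent states we have
\[
|\ip{z_i}{z_j}|^2=e^{-\|z_i-z_j\|^2}\ge e^{-2s}\big(1+2\,\mathrm{Re}\,z_i^\dagger z_j\big).
\]
Moreover,
\[
\sum_{i,j}|\ip{\chi_i}{\chi_j}|^2z_i^\dagger z_j=\Big\|\sum_i\chi_i\otimes\bar\chi_i\otimes z_i\Big\|^2\ge0 .
\]
Removing the diagonal terms yields
\[
F^2\ge e^{-2s}\big[W-(2n+1)m\big]\ge e^{-2s}W/2 .
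\]
Use $W\ge h^2/\sqrt D$ in the first entry of~\eqref{eq:SF}, and $\sqrt W\ge h^2/m$ in the second.
\end{proof}

Lemma~\ref{lem:quantum} is the case $D=1$, $h=m=M$ and $s=n$, where $S=MP_e$.

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

We will sort likelihood ratios into a small number of groups. For $0<\alpha\le1$, the interval $[\alpha/4,4/\alpha)$ is covered by at most $\log\alpha^{-2}+4$ disjoint intervals of the form $[t,et)$, which we call \emph{levels}.

\begin{lemma}\label{lem:levels}
Let $p$ and $q$ be probability distributions on a countable set. Suppose that $0\le a(y)\le\sqrt{p(y)q(y)}$ and $\sum_ya(y)\ge\alpha$. Call $y$ regular if $p(y)>0$ and $\sqrt{q(y)/p(y)}\in[\alpha/4,4/\alpha)$. Then the sum of $a(y)$ over the regular $y$ is at least $\alpha/2$.
\end{lemma}
\begin{proof}
At any other $y$, either $a(y)\le\alpha p(y)/4$ or $a(y)\le\alpha q(y)/4$.
\end{proof}

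Keep $m\ge M/2$ codewords whose conditional error probabilities are at most $2P_e$. The detected modes have amplitudes $Vx_i+l$ with $\|V\|\le1$. Divide each of them into $k$ equal parts and reveal the counts of all parts, which can only help the receiver. It then sees $k$ independent count vectors with a common product Poisson law $p_i$. Let $p_0$ be this law for the vacuum input. Then
\[
\begin{split}
\sum_y\sqrt{p_0(y)p_i(y)}&=\exp\Big[-\frac1{2k}\sum_\nu\big(|(Vx_i+l)_\nu|-|l_\nu|\big)^2\Big]\\
&\ge e^{-n/(2k)}=:\alpha .
\end{split}
\]
There are at most $L$ levels. For each $y$ and each level $\ell$, let $\Sigma_{y\ell}$ be the sum of $\sqrt{p_i(y)}$ over those $i$ for which $y$ is regular and $\sqrt{p_i(y)/p_0(y)}\in\ell$. Lemma~\ref{lem:levels} gives $\sum_{y,\ell}\sqrt{p_0(y)}\,\Sigma_{y\ell}\ge m\alpha/2$. By the Cauchy--Schwarz inequality, $\sum_{y,\ell}\Sigma_{y\ell}^2\ge m^2\alpha^2/(4L)$. Within a level, $\sqrt{p_ip_j}\le e\min\{p_i,p_j\}$, so
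\[
\sum_{i,j}\sum_y\min\{p_i(y),p_j(y)\}\ge\frac{m^2\alpha^2}{4eL}.
\]
The terms with $i=j$ contribute $m$, which by assumption is at most half of the right-hand side. Hence some pair $i\ne j$ has $\sum_y\min\{p_i,p_j\}\ge\alpha^2/(8eL)$. The two conditional error probabilities of this pair add up to at least
\[
\sum\min\{p_i^{\otimes k},p_j^{\otimes k}\}\ge\Big(\sum_y\min\{p_i,p_j\}\Big)^k\ge\frac{e^{-n}}{(8eL)^k},
\]
and to at most $4P_e$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

In view of Lemma~\ref{lem:quantum}, it suffices to show that
\be\label{eq:goal}
P_e\ge c'\min\left\{e^{-n},\ \frac{M^2e^{-2n}}{n^5N^2D}\right\}
\ee
for an absolute constant $c'>0$. With $\lambda=(4n+2)\sqrt D$ as before, define
\be\label{eq:u}
J=(nN+2)(n+6),\qquad e^u=\frac{M}{16e^4J\lambda}.
\ee
Note that $J\le21n^2N$ and $\lambda\le6n\sqrt D$. If $u>n$, then $M>e^n$ and~\eqref{eq:goal} follows from~\eqref{eq:quantum}. If $u<0$, then $M^2/(n^5N^2D)$ is at most a constant times $n\le M$, and again~\eqref{eq:quantum} suffices. We therefore assume $0\le u\le n$, and put $s=n-u$.

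\emph{The tree of records.} The partial records $y$ form a tree of bounded depth. By refining outcomes, we may assume that the register starts in a pure state and that every outcome has a single Kraus operator. Let $\phi_i(y)\in\mathbb{C}^D$ be the unnormalized state of the register at node $y$ for input $x_i$. Then $\|\phi_i(y)\|^2$ is the probability of reaching $y$. Define $\phi_0(y)$ likewise for the vacuum input.

Let $T_y$ be the sum of $v_tv_t^\dagger$ over the steps that led to $y$, so that $c_i(y)=x_i^\dagger T_yx_i$ is the energy of codeword $i$ used so far. By tapping and ignoring any leftover light, we may assume that $T_y=I$ at every leaf.

After node $y$, the receiver performs a measurement on the register and the coherent state $\ket{(I-T_y)^{1/2}x}$. Indeed, if $vv^\dagger\le I-T$, then the vector $(v^\dagger x,(I-T-vv^\dagger)^{1/2}x)$ has the same norm as $(I-T)^{1/2}x$ for every $x$. A passive network therefore produces the former from the latter.

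\emph{Stopping each codeword.} Call a node a \emph{checkpoint} if it is the root, a leaf, or a node at which $\lfloor n\tr T_y\rfloor$ has just increased. A path from the root to a leaf contains at most $nN+2$ checkpoints. By~\eqref{eq:taps}, $n\tr T_y$ grows by less than $2$ between consecutive checkpoints, and hence so does each $c_i$.

On every path, stop codeword $i$ at the first checkpoint where $c_i\ge u$, or at the leaf if there is none. Let $\mathcal{Y}_i$ be the set of these stopping nodes. Every path meets $\mathcal{Y}_i$ exactly once, so $\|\phi_i\|^2$ and $\|\phi_0\|^2$ are probability distributions on $\mathcal{Y}_i$. For $y\in\mathcal{Y}_i$,
\be\label{eq:stop}
c_i(y)\le u+2,\qquad \|(I-T_y)^{1/2}x_i\|^2\le s .
\ee

If the tap at node $y$ is $v$, completeness of the Kraus operators gives, summing over the children $y'$ of $y$,
\[
\sum_{y'}\ip{\phi_0(y')}{\phi_i(y')}=\ip{\phi_0(y)}{\phi_i(y)}\,e^{-|v^\dagger x_i|^2/2}.
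\]
The series converges absolutely by the Cauchy--Schwarz inequality. Induction on the depth yields
\[
\sum_{y\in\mathcal{Y}_i}\ip{\phi_0(y)}{\phi_i(y)}\,e^{c_i(y)/2}=1,
\]
and so, by~\eqref{eq:stop},
\be\label{eq:overlap}
\sum_{y\in\mathcal{Y}_i}|\ip{\phi_0(y)}{\phi_i(y)}|\ge e^{-(u+2)/2}=:\alpha .
\ee

\emph{Forming blocks.} Apply Lemma~\ref{lem:levels} to~\eqref{eq:overlap} for each $i$, with $p=\|\phi_0\|^2$ and $q=\|\phi_i\|^2$. There are at most $n+6$ levels. At each checkpoint $y$, take the codewords that stop there and for which $y$ is regular, and group them by the level of $\|\phi_i(y)\|/\|\phi_0(y)\|$. Cut each group into \emph{blocks} of size $m_0=\lceil M/J\rceil$ and at most one smaller block.

Along one path there are at most $J$ groups, and each codeword occurs at most once. The path therefore carries at most $J+M/m_0\le2J$ blocks.

For a block $b$ at node $y$, let $m_b$ be its size, let $\chi_i=\phi_i(y)/\|\phi_i(y)\|$, and set
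\[
\begin{gathered}
p_b=\|\phi_0(y)\|^2,\qquad w_b=\min_{i\in b}\|\phi_i(y)\|^2,\\
h_b=\sum_{i\in b}|\ip{\chi_0}{\chi_i}| .
\end{gathered}
\]
Sums over $b$ will range over all blocks in the tree. We have
\be\label{eq:mass}
\sum_bp_b\le2J,\qquad\sum_bw_bm_b\le M .
\ee
The first sum is the expected number of blocks on the path for the vacuum input. The second is at most $\sum_i\sum_{y\in\mathcal{Y}_i}\|\phi_i(y)\|^2$.

Since $\|\phi_i(y)\|\le e\sqrt{w_b}$ for $i\in b$, Lemma~\ref{lem:levels} gives $M\alpha/2\le e\sum_b\sqrt{p_bw_b}\,h_b$. The Cauchy--Schwarz inequality, together with~\eqref{eq:mass} and~\eqref{eq:u}, then gives
\be\label{eq:spread}
\sum_bw_bh_b^2\ge\frac{M^2\alpha^2}{8e^2J}=2\lambda M .
\ee

\emph{Counting errors.} Let $S_b$ be the sum, over $i\in b$, of the error probability given that $i$ was sent and the node of $b$ was reached. Each pair $(i,y)$ with $y\in\mathcal{Y}_i$ belongs to at most one block, so $MP_e\ge\sum_bw_bS_b$. By~\eqref{eq:stop} and Lemma~\ref{lem:block},
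\[
S_b\ge\kappa\,(h_b^2-\lambda m_b),\qquad\kappa=\min\left\{\frac{e^{-2s}}{18\sqrt D},\ \frac{e^{-s}}{5m_0}\right\}.
\]
This is trivially true also when $h_b^2<\lambda m_b$. From~\eqref{eq:mass} and~\eqref{eq:spread} we conclude that $P_e\ge\kappa\lambda$.

Finally, $e^{-s}=Me^{-n}/(16e^4J\lambda)$, and $m_0\le2M/J$ because $u\ge0$. Thus
\[
P_e\ge\min\left\{\frac{M^2e^{-2n}}{18(16e^4J)^2\lambda\sqrt D},\ \frac{e^{-n}}{160e^4}\right\}.
\]
The bounds on $J$ and $\lambda$ now give~\eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Upper bounds.} Put $n=N\E$ and $M=\lceil e^{NR}\rceil$. Lemma~\ref{lem:fixed} with a fixed $k>\E/R$, and Theorem~\ref{thm:converse} with $D=1$, give~\eqref{eq:upper}. Lemma~\ref{lem:quantum} gives $\xi_{\sf quantum}\le\max\{\E,2\E-R\}$.

\emph{Lower bounds.} Fix $Q$ and $\gamma$, and take $\mu=Q\E$ and $B=\lfloor N/Q\rfloor$. By Lemma~\ref{lem:code}(a), a code of rate $R$ and overlap $\gamma$ exists for all large $N$ provided that
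\be\label{eq:rate}
R<(\gamma/Q)\log(\gamma Q/e).
\ee

For $R\le1/100$, choose $Q=\lceil e/\sqrt R\,\rceil-1$ and $\gamma=e^2/Q$. Then~\eqref{eq:rate} holds, and $\gamma\le e^2\sqrt R/(e-0.1)\le3\sqrt R$. Lemma~\ref{lem:switch} gives $\xi_{\sf coherent}\ge(2-5\gamma)\E-2R$, which proves~\eqref{eq:lower} and part~(a).

For the remaining bounds, fix $\gamma\in(0,1)$ and choose $Q=\lceil\max\{e^2/\gamma,1/\E\}\rceil$, so that $\mu\ge1$. The right-hand side of~\eqref{eq:rate} is positive, and its ratio to $\E$ diverges as $\E\to0$. So~\eqref{eq:rate} eventually holds in the limits of both (b) and (c). By~\eqref{eq:dd},
\[
\xi_{\sf fixed}\ge\E\,[1-\gamma-\gamma\log(e/\gamma)] .
\]
If also $R<(1-\gamma)\E$, Lemma~\ref{lem:code}(c) gives $\xi_{\sf quantum}\ge2(1-\gamma)\E-R$. Take the limit in (b) or (c), and then let $\gamma\to0$. Together with part~(a) and the ordering $\xi_{\sf fixed}\le\xi_{\sf coherent}\le\xi_{\sf quantum}$, this proves (b) and (c).

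\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

The upper bound on the exponent is Theorem~\ref{thm:converse}. For the lower bound we use PPM codes of a length $N_1$ with $N_1/n\to\infty$. Take
\[
B=\lfloor n\rfloor,\quad\mu=n/B,\quad Q=\lfloor N_1/B\rfloor,\quad\gamma=(\log Q)^{-1/2}.
\]
Then $\gamma\to0$ and $\gamma\log(\gamma Q/e)\to\infty$. By Lemma~\ref{lem:code}, such codes exist at every fixed rate per photon, and $\varepsilon_{\sf DD}\le e^{-n+o(n)}$. With $N_1=N$ this attains the exponent $1$. It remains to attain $\min\{2-r,\,2-2r+2\beta+\sigma\}$ for $r<1$.

\emph{The code.} If $\beta=0$, put $N_1=N$ and $G=1$. Otherwise put $N_1=\lfloor n^2\rfloor$ and $G=\min\{M,\lfloor N/N_1\rfloor\}$. Form $G$ consecutive windows of $N_1$ modes. A message selects a window and one of $M_1=\lceil M/G\rceil$ PPM codewords to place in it. The other windows stay empty. Thus $M_1=e^{r_1n+o(n)}$ with $r_1=\max\{r-\beta,0\}$. Put $\sigma_1=\min\{\sigma,r_1\}$.

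\emph{A test for one window.} We claim that for every $\delta\in(0,1-r_1)$ there is a test with
\be\label{eq:window}
\begin{split}
\varepsilon&\le e^{-(2-2r_1+\sigma_1-2\delta)n+o(n)},\\
f&\le e^{-(1-r_1-\delta)n+o(n)} .
\end{split}
\ee
If $\sigma_1=0$, this is Lemma~\ref{lem:switch}, and no register is used.

If $\sigma_1>0$, use $D_1=\min\{D,M_1\}$ levels of the register. Apply Rule~1 to the first $t=\lceil(r_1-\sigma_1+\delta)B\rceil$ frames. Fix $k=\lceil3/\delta\rceil$. If $D_1$ or more codewords survive, then at least $\binom{D_1-1}k$ sets of $k$ wrong codewords survive. By~\eqref{eq:survive} and Markov's inequality, for large $n$ this has probability at most
\[
(2M_1/D_1)^k\,e^{-k\mu t+k^2\gamma n}=e^{-k\delta n+o(n)}\le e^{-2n},
\]
whether the input is a codeword or vacuum. In that event output any codeword. If none survives, output ``empty''.

Otherwise the rest of the window is in one of at most $D_1$ known states, namely the remainders of the listed codewords and the vacuum. Transfer it to the register by the method of~\cite{BCZ,Silva}, tapping each slot in $\lceil n\rceil$ equal parts. At each step, the possible joint states of the register and the new beam span at most $D_1$ dimensions. An isometry maps this span into the register, and we complete it to an instrument arbitrarily. The final states of the register have the same inner products as the states of the light, so any measurement on the latter can be reproduced.

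The remainders have energy $s=(1-r_1+\sigma_1-\delta)n+O(1)$ and form a PPM code with overlap $\gamma n/s$. Since $D_1e^{-s+\gamma n}\to0$, Lemma~\ref{lem:code}(c) applies to them. Therefore
\[
\varepsilon\le e^{-2n}+2D_1e^{-2s+2\gamma n},\qquad f\le e^{-2n}+2D_1e^{-s},
\]
which proves~\eqref{eq:window}.

\emph{Combining the windows.} We follow the pattern of conditional nulling~\cite{Dolinar82}, with this test in place of the nulling of a single pulse. Test the windows in order until one yields a codeword, and detect all later windows directly. If those produce clicks, decode from the clicks. Otherwise keep the result of the test.

If all windows before the occupied one are declared empty, the occupied window yields a codeword, and it is wrong with probability at most $\varepsilon$. No clicks follow. The alternative has probability at most $Gf$, and the occupied window is then decoded by direct detection, whose failure is independent of the earlier windows. Hence
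\[
P_e\le\varepsilon+Gf\,\varepsilon_{\sf DD}.
\]
Use~\eqref{eq:window} and $GM_1=e^{rn+o(n)}$, and let $\delta\to0$. The exponent is at least
\[
\min\{2-2r_1+\sigma_1,\ 2-r\}=\min\{2-2r+2\beta+\sigma,\ 2-r\}.
\]
The equality holds because both sides are $2-r$ when $\beta\ge r$ or $\sigma\ge r_1$, and they agree term by term otherwise. This completes the proof.

\end{document}
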